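# Optional Stopping in Distributed SGD with Strategic Agents: Tight Limits on Every Reward Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study considers federated learning in which a server pays strategic agents for minibatch gradients but cannot observe their minibatch sizes. Akbay and Tepedelenlioglu showed that a quadratic reward makes any requested size $\nu$ a Nash equilibrium when each agent fixes his size before sampling. We let the agent decide when to stop while he samples. He still reports the exact average of everything he drew, and he need not know the true gradient. The noise is $d$-dimensional Gaussian, observed covariates explain a fraction $\rho$ of its variance, and each data point costs one unit. We construct stopping rules whose report has exactly the law of a size-$\nu$ minibatch gradient at a lower expected cost. Consequently, no reward mechanism has a cooperative equilibrium once $\rho>2/(\nu-1)$. With $\eta=\rho/\sqrt d$ and $\nu\eta$ above an absolute constant, the least gain from deviating that a mechanism can leave is $\Theta(\nu\eta^3)$. A budget balanced quartic reward attains this order, whereas the quadratic reward leaves $\Theta(\nu\eta^2)$. For $d=\rho=1$, perfect imitation takes only $\widetilde\Theta(\nu^{2/3})$ points on average.

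## I. Introduction

In federated learning, a server (she) trains a model with stochastic gradients supplied by agents (he). Data are costly, so an agent would like to use a smaller minibatch than the server requests. Akbay and Tepedelenlioglu [1] prevent this by charging each agent for the squared distance between his gradient and the average of the others. Under their mechanism, the requested size is a Nash equilibrium and each expected reward equals the agent's cost.

In that game, the agent's only freedom is the size of his minibatch, which he chooses in advance. A server who cannot see the size, however, cannot see when it was chosen either. We ask how much of the guarantee can be kept, by any mechanism, if the agent looks at his data before deciding whether to draw more.

The obstacle is that a stopped average can have exactly the law of a fixed-size average while using fewer points in expectation. No payment can discourage such a rule. We determine the largest possible saving up to absolute constants, uniformly in the dimension. We also give a mechanism under which no other stopping rule gains more than a constant multiple of that saving.

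### A. Related Work

The closest work is [1], whose theorem remains valid in its own game. Quadratic payments against a peer estimate appear earlier in [2]. Later mechanisms handle delegated learning [3], misreported data [4], [5] and manipulated gradients [6]. None of these models lets an agent end a batch in response to its contents. Adaptive sampling has been studied for scoring rules [7] and for contracts in hypothesis testing [8], with objectives other than enforcing a hidden sample size. To our knowledge, no earlier work shows that optional stopping defeats every minibatch mechanism, or quantifies by how much.

Several ingredients are borrowed. It is standard that an action cannot be implemented if a cheaper strategy reproduces its outcome law [9]. Holmström and Milgrom [10] showed that an agent's ability to adjust effort over time restricts contracts. Selecting samples for covariate balance is the idea of rerandomization [11]. Prescribing the law of a stopped process is a Skorokhod embedding problem [12]. For a stopped *sum*, Wald's identity fixes the expected sample size, but for a stopped *average* it does not. Our upper bound uses the pathwise martingale method of Rogers [13] and the classical Laguerre martingales.

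### B. Notational Conventions

We write $g_v$ for the density of $\mathcal N(0,vI)$ on $\mathbb R^d$, and $\|\cdot\|$ for the Euclidean norm. A function is *radial* if it depends only on the norm of its argument. The letters $c,C$ denote positive absolute constants that may change between occurrences. In particular, they do not depend on $d,\rho,\nu,n$ or $K$.

## II. System Model

There are $K\ge2$ agents with independent data streams. We fix a round and omit its index. Let $m\in\mathbb R^d$ be the population gradient. The server requests $\nu\ge2$ points from each agent, and an agent can draw at most $n\ge\nu$.

**Assumption 1.** The $i$th data point of an agent reveals a covariate $Y_i$ and a gradient
$$G_i=m+\sqrt\rho\,Y_i+\sqrt{1-\rho}\,U_i,$$
where $0<\rho\le1$ and all $Y_i,U_i$ are independent $\mathcal N(0,I)$ vectors.

This is an instance of the model of [1]. For example, take data $(Y,V)$ with label $V=\theta^*-\sqrt\rho\,Y-\sqrt{1-\rho}\,U$, and loss $\frac12\|\theta-V\|^2$. Noiseless coordinates may be appended to the gradient, so $d$ is the dimension of the noise and can be smaller than that of the model.

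A *rule* is a stopping time $\tau\in\{1,\dots,n\}$ for the filtration $\mathcal F_r$ generated by private randomness and by $(Y_i,\,G_i-G_1)_{i\le r}$. Thus a rule uses no prior knowledge of $m$. Put
$$S_r=\sum_{i\le r}(G_i-m),\qquad W_r=\sqrt\rho\sum_{i\le r}Y_i .$$
An agent who uses $\tau$ pays $h(\tau)$ and reports
$$X=\frac1\tau\sum_{i\le\tau}G_i=m+\frac{S_\tau}{\tau}.$$
He cannot discard, alter or invent data. He may opt out, with zero reward and zero cost.

**Assumption 2.** The cost $h$ is strictly increasing and $h(0)=0$. We call it *affine* if $h(r)=h_0+r$ for $r\ge1$, where $h_0\ge0$.

## III. Problem Formulation

A reward mechanism $R$ pays agent $k$ a measurable, possibly randomized, function $R_k$ of the reports. We require only that $R_k$ be integrable when everyone draws $\nu$ points. If the other agents draw $\nu$ points, the utility of agent $k$ is
$$u_k(\tau)=\mathbb E[R_k]-\mathbb E[h(\tau)].$$

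**Definition 1.** The *deviation gain* of $R$ is
$$\Gamma(R)=\sup\,[u_k(\tau)-u_k(\nu)],$$
where the supremum is over $k$, $m$ and all rules whose expected reward is defined. The mechanism has a *cooperative equilibrium* if $\Gamma(R)=0$ and always $u_k(\nu)\ge0$. It is *budget balanced* if always $u_k(\nu)=0$.

**Definition 2.** A rule is *undetectable* if $S_\tau/\tau\sim\mathcal N(0,I/\nu)$.

An undetectable rule leaves the joint law of the reports unchanged, for every $m$. Hence every mechanism satisfies
$$\Gamma(R)\ge h(\nu)-\mathbb E[h(\tau)].\tag{1}$$
This holds for any budget and any $K$, even if the server knows $m$ and $\rho$. If Assumption 1 holds in each round, such rules also preserve the law of the entire training history, so rewards based on past rounds do not help.

Let $\widehat m_{-k}$ be the average report of the agents other than $k$. For affine cost, the mechanism of [1] is
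$$R_k^{\rm quad}=h(\nu)+\nu\left(\frac K{K-1}-\frac\nu d\,\|X_k-\widehat m_{-k}\|^2\right).\tag{2}$$
Our goal is to determine $\inf_R\Gamma(R)$ and compare it with $\Gamma(R^{\rm quad})$.

## IV. Reward Mechanism Design and Its Limits

We first describe how to build undetectable rules. After $s$ points, the agent can use $W_s$ and a private coin to select an event on which $S_r\sim\mathcal N(\mu,(r-\kappa)I)$ for every $r\ge s$. On this event, stopping at $r$ gives a report error with law
$$Q_r(\mu,\kappa)=\mathcal N\!\left(\frac\mu r,\ \frac{r-\kappa}{r^2}I\right).$$
The following lemma combines such events.

**Lemma 1.** *Let $1\le s<\nu$. Let $\Lambda$ be a finite measure on triples $(\mu,\kappa,r)$ with $\mu\in\mathbb R^d$, $\kappa<\rho s$ and $r\in\{s,\dots,n\}$. Suppose that*
$$\int g_{\rho s-\kappa}(y-\mu)\,d\Lambda\le g_{\rho s}(y)\quad\text{for all }y,\tag{3}$$
$$\int\big[Q_r(\mu,\kappa)-Q_\nu(\mu,\kappa)\big]\,d\Lambda=0.\tag{4}$$
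*Then there is an undetectable rule with $\mathbb P(\tau=r')=\Lambda\{r=r'\}$ for every $r'\ne\nu$. It makes a single randomized decision, based on $W_s$.*

All proofs are given in the appendices. To satisfy (4), define
$$f_r(\kappa)=\frac{r^2}{\nu^2}\kappa+\frac{r(\nu-r)}\nu .$$
Substitution shows that $Q_r(r\mu/\nu,f_r(\kappa))=Q_\nu(\mu,\kappa)$. Given a word $(r_1,\dots,r_L)$ and a starting pair $(\mu_0,\kappa_0)$, set $\mu_i=r_i\mu_{i-1}/\nu$ and $\kappa_i=f_{r_i}(\kappa_{i-1})$. Then
$$\sum_{i=1}^L\big[Q_{r_i}(\mu_i,\kappa_i)-Q_\nu(\mu_i,\kappa_i)\big]=Q_\nu(\mu_0,\kappa_0)-Q_\nu(\mu_L,\kappa_L).\tag{5}$$
Each event supplies the reports that the preceding event would have produced at size $\nu$. A closed cycle is therefore invisible to the server, and it saves data if the average of the $r_i$ is below $\nu$.

**Theorem 1.** *The following hold for every $d\ge1$ and $K\ge2$.*

*(a) If $\rho>\nu/(2\nu-1)$, no mechanism has a cooperative equilibrium, whatever the cost $h$.*

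*(b) If $\rho<\nu/(2\nu-1)$ and $n=\nu$, some budget balanced mechanism has a cooperative equilibrium.*

*(c) If $h$ is affine, $n\ge\nu+1$ and $\rho>2/(\nu-1)$, no mechanism has a cooperative equilibrium.*

Thus, when agents can only stop early, the threshold for $\rho$ is exactly $\nu/(2\nu-1)$. Allowing one extra point lowers it from about $1/2$ to at most $2/(\nu-1)$.

We next design a mechanism that limits the gain. For a polynomial $q(v)=\sum_lq_lv^l$, let
$$q^\sharp(y)=\sum_l\frac{q_l}{d_l}\|y\|^{2l},\qquad d_l=d(d+2)\cdots(d+2l-2),\quad d_0=1 .$$
This is the unique polynomial in $\|y\|^2$ such that $\int q^\sharp g_v=q(v)$ for all $v>0$. Given a polynomial $p$, put $\tilde p(v)=p\big(v-\frac1{K-1}\big)$ and
$$R_k=h(\nu)+\nu\Big(\tilde p^{\,\sharp}\big(\sqrt\nu\,(X_k-\widehat m_{-k})\big)-1\Big).\tag{6}$$
All rewards are zero if someone opts out. The choice $p(v)=2-v$ recovers (2). Our mechanism $R^{\rm quart}$ uses
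$$p(v)=1-(v-1)+(1-\eta)(v-1)^2-(v-1)^3-(v-1)^4,\qquad \eta=\frac\rho{\sqrt d}.\tag{7}$$

An agent who draws a fixed number $r$ of points has utility $\nu p(\nu/r)-r$. Both choices of $p$ lie below $1/v$ and touch it at $v=1$, so both make $\nu$ the best fixed size. The quartic stays much closer to $1/v$. This makes the value of one more data point less sensitive to the covariates already seen.

**Theorem 2.** *Let $h$ be affine and $n\ge2\nu$. Whenever $\nu\eta\ge100$, the following hold.*

*(a) There is an undetectable rule with $\mathbb E\tau\le\nu-c\nu\eta^3$. Hence every mechanism has $\Gamma(R)\ge c\nu\eta^3$.*

*(b) The mechanism $R^{\rm quart}$ is budget balanced, no fixed size gives more utility than $\nu$, and $\Gamma(R^{\rm quart})\le C\nu\eta^3$.*

*(c) The mechanism of [1] satisfies $c\nu\eta^2\le\Gamma(R^{\rm quad})\le C\nu\eta^2$.*

In particular,
$$\inf_R\Gamma(R)=\Theta\!\left(\frac{\nu\rho^3}{d^{3/2}}\right),\qquad \Gamma(R^{\rm quad})=\Theta\!\left(\frac{\nu\rho^2}{d}\right).$$
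The mechanism of [1] can thus be improved by a factor of order $\sqrt d/\rho$, and no further. By (1), the largest expected saving of an undetectable rule is also $\Theta(\nu\eta^3)$.

For scalar noise and informative covariates, the agent can avoid almost all the work.

**Theorem 3.** *Let $d=1$ and $D=\nu^{2/3}+\nu\sqrt{1-\rho}$. There is an undetectable rule with $\tau\le\nu$ and $\mathbb E\tau\le CD$. Every undetectable rule has $\mathbb E\tau\ge cD/\sqrt{\log\nu}$.*

## V. Numerical Example

The following example can be checked without simulation. Take $\nu=8$ and $h(r)=r+1$, as in the experiments of [1], and let $d=1$ and $\rho=0.9$. The agent draws two points and stops with probability
$$\exp\big(-2(Y_1+Y_2)^2\big).$$
Otherwise he draws all eight.

He stops early with probability $1/3$. On that event, $Y_1+Y_2\sim\mathcal N(0,2/9)$, so $S_2\sim\mathcal N(0,0.4)$. His report error $S_2/2$ then has variance $0.1$. Had he continued, the error $S_8/8$ would have had variance $(0.4+6)/64=0.1$ as well. Both errors are centered Gaussians, so the rule is undetectable. He draws six points on average, and every mechanism pays him as if he had drawn eight.

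## VI. Conclusion

Once agents can choose their minibatch size while sampling, even weakly informative covariates rule out a cooperative equilibrium. The least achievable deviation gain is $\Theta(\nu\rho^3/d^{3/2})$, and a quartic output agreement reward attains it with as few as two agents. Undetectable rules do not harm training. They defeat the equilibrium, and they leave the agent with a reward above his cost.

We have not optimized the constants, and the one in Theorem 2(a) is very small. The upper bounds are proved only under Assumption 1, while the lower bounds apply to any class of problems containing that instance. Theorem 3 leaves a gap of $\sqrt{\log\nu}$.

## References

[1] A. B. Akbay and C. Tepedelenlioglu, "Distributed stochastic gradient descent with cost-sensitive and strategic agents," arXiv:2212.02049, 2022.

[2] Y. Cai, C. Daskalakis, and C. Papadimitriou, "Optimum statistical estimation with strategic data sources," *COLT*, 2015.

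[3] N. Ananthakrishnan, S. Bates, M. I. Jordan, and N. Haghtalab, "Delegating data collection in decentralized machine learning," arXiv:2309.01837, 2023.

[4] K. Chen, A. Clinton, and K. Kandasamy, "Incentivizing truthful submissions in a data marketplace for mean estimation," arXiv:2502.16052, 2025.

[5] A. Clinton, T. Zeng, Y. Chen, X. Zhu, and K. Kandasamy, "A Cramér–von Mises approach to incentivizing truthful data sharing," *NeurIPS*, 2025.

[6] Z. Chen and Y. Wang, "Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees," arXiv:2603.27962, 2026.

[7] E. Neyman, G. Noarov, and S. M. Weinberg, "Binary scoring rules that incentivize precision," *EC*, 2021.

[8] B. Chugg, A. Ghosh, and A. Ramdas, "Principal-agent hypothesis testing under adaptive experimentation," arXiv:2610.38872, 2026.

[9] B. E. Hermalin and M. L. Katz, "Moral hazard and verifiability: The effects of renegotiation in agency," *Econometrica*, vol. 59, 1991.

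[10] B. Holmström and P. Milgrom, "Aggregation and linearity in the provision of intertemporal incentives," *Econometrica*, vol. 55, 1987.

[11] K. L. Morgan and D. B. Rubin, "Rerandomization to improve covariate balance in experiments," *Ann. Statist.*, vol. 40, 2012.

[12] J. Obłój, "The Skorokhod embedding problem and its offspring," *Probab. Surveys*, vol. 1, 2004.

[13] L. C. G. Rogers, "Monte Carlo valuation of American options," *Math. Finance*, vol. 12, 2002.

## Appendix A: Proof of Lemma 1

On observing $W_s=y$, draw a triple from the measure
$$\frac{g_{\rho s-\kappa}(y-\mu)}{g_{\rho s}(y)}\,d\Lambda,$$
whose mass is at most one by (3). If $(\mu,\kappa,r)$ is drawn, stop at $r$. With the remaining probability, draw no triple and stop at $\nu$.

Since $W_s$ has density $g_{\rho s}$, the triple has sub-probability law $\Lambda$. Given the triple, $W_s\sim\mathcal N(\mu,(\rho s-\kappa)I)$. For each $r'\ge s$, the vector $S_{r'}-W_s\sim\mathcal N(0,(r'-\rho s)I)$ is independent of $W_s$ and the triple. Hence $S_{r'}/r'$ has conditional law $Q_{r'}(\mu,\kappa)$. The laws of $S_\tau/\tau$ and $S_\nu/\nu$ therefore differ by the left side of (4), which is zero. ∎

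## Appendix B: Proof of Theorem 1

Let $s=\nu-1$ and $t=\nu+1$. We use the bound
$$g_{v-\kappa}\le(1-\kappa/v)^{-d/2}g_v\qquad(0\le\kappa<v).\tag{8}$$

**(a)** The fixed point of $f_s$ is $\kappa=s\nu/(s+\nu)$, and the hypothesis says that $\kappa<\rho s$. Let $\Lambda$ put mass $w=(1-\kappa/(\rho s))^{d/2}$ on $(0,\kappa,s)$. Then (8) gives (3), and (5) gives (4). By (1), $\Gamma(R)\ge w\,(h(\nu)-h(s))>0$.

**(b)** Put $\varepsilon=(1-\rho)\frac{2\nu-1}{\nu-1}-1>0$. The sum $\sum_{i\le r}U_i$ is independent of the differences $U_i-U_1$, $i\le r$, and hence of $\mathcal F_r$. Therefore
$$S_r\mid\mathcal F_r\sim\mathcal N\big(W_r,(1-\rho)rI\big).\tag{9}$$
For $r<\nu$, let $A=\mathbb E[\|S_r\|^2\mid\mathcal F_r]/d\ge(1-\rho)r$. Then
$$\frac1d\,\mathbb E\left[\Big\|\frac{S_r}r\Big\|^2-\Big\|\frac{S_\nu}\nu\Big\|^2\,\Big|\,\mathcal F_r\right]=\frac A{r^2}-\frac{A+\nu-r}{\nu^2}\ge\frac{\nu-r}{\nu^2}\left((1-\rho)\frac{\nu+r}r-1\right)\ge\frac\varepsilon{\nu^2}.$$
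Consider the budget balanced mechanism
$$R_k=h(\nu)+\frac{h(\nu)\nu^2}\varepsilon\left(\frac K{(K-1)\nu}-\frac{\|X_k-\widehat m_{-k}\|^2}d\right).$$
A rule $\tau\le\nu$ loses at least $h(\nu)\mathbb P(\tau<\nu)$ in expected reward. It saves at most that much in cost.

**(c)** The hypothesis forces $\nu\ge4$. The map $\psi=f_t\circ f_s$ is
$$\psi(\kappa)=q\kappa-t/\nu^3,\qquad q=(st/\nu^2)^2<1 .$$
It lowers nonnegative numbers by at least $t/\nu^3$, and it keeps negative numbers negative. Since $f_s(0)>0$, there is a largest $N\ge0$ with $\psi^N(f_s(0))\ge0$. By maximality, $\psi^N(f_s(0))<t/(q\nu^3)=\nu/(s^2t)$.

The affine map $\psi^N\circ f_s$ has slope in $(0,s^2/\nu^2]$. Its fixed point $\kappa_0$ thus satisfies
$$0\le\kappa_0\le\frac{\nu^3}{s^2t(2\nu-1)}\le\frac2\nu .$$
Start from $(0,\kappa_0)$ and follow the word consisting of $s$ and then $N$ copies of $(s,t)$. Its length is $L=2N+1$, and $\kappa_L=\kappa_0$.

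The terms $\kappa_1,\kappa_3,\dots,\kappa_L$ are successive iterates of $\psi$, and the last is nonnegative. So they are all nonnegative and decreasing. Since $0\le f_s(\kappa)\le\kappa+s/\nu$ for $\kappa\ge0$, every $\kappa_i$ lies in $[0,\kappa_0+2s/\nu]\subseteq[0,2]$. Also $2<\rho s$.

Give each triple $(0,\kappa_i,r_i)$, $1\le i\le L$, the mass $w=(1-2/(\rho s))^{d/2}/L$. Again (8) gives (3), and (5) gives (4). The resulting rule has $\nu-\mathbb E\tau=w\sum_i(\nu-r_i)=w>0$, and (1) completes the proof. ∎

## Appendix C: Proof of Theorem 2(a)

Using (8) would cost extra powers of $d$. We instead let $\mu$ be random, and we close the cycle in (5) only in distribution.

**Step 1: two words.** Put
$$j=\lfloor\nu\eta/100\rfloor,\quad\delta=j/\nu,\quad s=\nu-j,\quad t=\nu+j,\quad b=\rho\nu/2,$$
and let $N=\lfloor1/(8\delta^2)\rfloor$ and $L=2N+1$. Then
$$j\ge\frac{\nu\eta}{200},\qquad\delta\le0.01,\qquad L\le\delta^{-2},\qquad\frac{0.01}{\sqrt d}\le\frac jb\le\frac{0.02}{\sqrt d}.\tag{10}$$
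The word "$+$" is $s$ followed by $N$ copies of $(s,t)$. The word "$-$" is $t$ followed by $N$ copies of $(t,s)$. Thus $\sum_i(\nu-r_i)=\pm j$.

Starting from $(\mu,b)$, either word produces
$$\mu_i=\alpha_i\mu,\qquad\kappa_i=\alpha_i^2b+\gamma_i,$$
where $\alpha_i=\prod_{l\le i}(r_l/\nu)$, $\gamma_0=0$ and $\gamma_i=f_{r_i}(\gamma_{i-1})$. We suppress the dependence of these numbers on the sign. We claim that, for $1\le i\le L$,
$$\frac j3\le\pm\gamma_i\le3j,\qquad\frac23\le\alpha_i^2\le1.1,\qquad\alpha_L^2\le0.8.\tag{11}$$

Indeed, $\pm\gamma_1=(1\mp\delta)j$. Each subsequent pair of letters maps $x=\pm\gamma$ to
$$(1-\delta^2)^2x-(1\pm\delta)\delta^2j .$$
For $0\le x\le1.01j$, this is a decrease by at most $4\delta^2j$. Since $4N\delta^2\le1/2$, the odd-indexed values of $\pm\gamma_i$ lie in $[0.49j,1.01j]$. Each even-indexed value equals $(1\mp\delta)^2x+(1\mp\delta)j$, where $x$ is the preceding value. This proves the first claim.

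Next, $\alpha_i^2=(1\mp\delta)^{e}(1-\delta^2)^{2l}$ with $e\in\{2,4\}$ and $l\le N$, where $(e,l)=(2,N)$ for $i=L$. The other two claims follow from $3/4\le(1-\delta^2)^{2N}\le\exp(-0.2498)$.

By (10) and (11),
$$\kappa_i\le1.16\,b<\rho s,\qquad\omega:=b-\kappa_L\in[b/8,\,b].$$

**Step 2: a Markov chain.** Define
$$a(\mu)=\frac{\|\mu\|^2/b-d}{\sqrt d},\qquad A_+=\{a\ge-500\},\qquad A_-=\{a<-500\}.$$
Let $P_\pm$ be the kernel $\mu\mapsto\mu'=\alpha_L\mu+\sqrt\omega\,\xi$, where $\xi\sim\mathcal N(0,I)$ and the parameters are those of the word $\pm$. Let $P$ use $P_\pm$ when $\mu\in A_\pm$. The kernel $P$ preserves radial densities. By the choice of $\omega$,
$$Q_\nu(\mu_L,\kappa_L)=\mathbb E[\,Q_\nu(\mu',b)\mid\mu\,].\tag{12}$$

For $|x|\le9j$ and $\epsilon=x/b$, we have $|\epsilon|\le0.18/\sqrt d$ and
$$\log\frac{g_{b+x}(\mu)}{g_b(\mu)}=\frac{\sqrt d\,\epsilon}{2(1+\epsilon)}\,a(\mu)+\frac d2\left[\frac\epsilon{1+\epsilon}-\log(1+\epsilon)\right].\tag{13}$$
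The last term and the coefficient of $a(\mu)$ are bounded by absolute constants. That coefficient has the sign of $x$. Hence
$$g_b\mathbf 1_{A_\pm}\le C\,g_{b+x}\qquad\text{whenever }0\le\pm x\le9j.\tag{14}$$

**Step 3: $P$ has a stationary density $\pi\le Cg_b$.** We have $g_{b+x}P_\pm=g_{b+\alpha_L^2x-\gamma_L}$. Apply (14) with $x=0$ and with $x=2\gamma_L/\alpha_L^2$, both allowed by (11). This gives
$$(g_b\mathbf 1_{A_\pm})P\le C\min\{g_{b-\gamma_L},\,g_{b+\gamma_L}\}\le Ce^{-c|a|}g_b .$$
The second inequality uses (13) and $|\gamma_L|/b\ge1/(300\sqrt d)$. Summing over the two signs, we obtain an absolute constant $a_0$ such that
$$g_bP\le g_b\quad\text{on }\{|a|>a_0\}.\tag{15}$$

We next show that, for an absolute constant $C_1\ge1$, every radial probability density $f$ satisfies
$$fP\le C_1g_b\quad\text{on }\{|a|\le a_0\}.\tag{16}$$
By Stirling's formula, there is an absolute $d_*\ge3$ such that, for $d\ge d_*$, the $\chi^2_d$ density is at most $C/\sqrt d$ everywhere and at least $c/\sqrt d$ on $[d-a_0\sqrt d,\,d+a_0\sqrt d]$.

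Suppose that $d\ge d_*$. Given $\mu$, the variable $\|\mu'\|^2/\omega$ is noncentral chi-square, which is a mixture of the laws $\chi^2_{d+2l}$, $l\ge0$. Since $\omega\ge b/8$, the density of $\|\mu'\|^2/b$ is at most $8C/\sqrt d$. The ratio of two radial densities equals the ratio of the corresponding densities of the squared norm, so (16) follows. For $d<d_*$, it follows directly from the bound $fP\le g_{b/8}(0)=8^{d/2}g_b(0)$.

By (15) and (16), $P$ maps the set of radial probability densities $f\le C_1g_b$ into itself. This set is convex, closed and dominated, hence weakly compact in $L^1$. It contains the averages $\bar f_l=l^{-1}\sum_{i<l}g_bP^i$, and $\|\bar f_lP-\bar f_l\|_1\le2/l$. Since $P$ is a bounded linear operator on $L^1$, any weak limit point $\pi$ of these averages is stationary.

**Step 4: $\pi(A_-)\le1/4$.** Expanding $\|\mu'\|^2$ gives
$$a(\mu')=\alpha_L^2a(\mu)-\frac{\sqrt d\,\gamma_L}b+\Delta,\qquad\Delta=\frac{2\alpha_L\sqrt\omega\,\mu^\top\xi+\omega(\|\xi\|^2-d)}{b\sqrt d}.$$
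Here $\mathbb E[\Delta^2\mid\mu]\le4\|\mu\|^2/(bd)+2\le6+4|a(\mu)|$. The mean $\bar a=\mathbb E_\pi|a|$ is finite by Step 3. Stationarity yields
$$\bar a\le0.8\,\bar a+0.06+\sqrt{6+4\bar a},$$
so $\bar a\le125$. Markov's inequality gives $\pi(A_-)\le1/4$.

**Step 5: the rule.** Draw $\mu\sim\pi$ and follow the word $\pm$ when $\mu\in A_\pm$. Let $\Lambda$ be $w$ times the sum, over $i=1,\dots,L$, of the laws of $(\mu_i,\kappa_i,r_i)$. The weight $w$ is chosen below.

By (5) and (12), the left side of (4) is $w\,\mathbb E[Q_\nu(\mu,b)-Q_\nu(\mu',b)]$. It vanishes because $\pi$ is stationary.

To check (3), fix a sign and an index $i$. Step 3 and (14), with $x=\gamma_i/\alpha_i^2$, give $\pi\mathbf 1_{A_\pm}\le C_2\,g_{\kappa_i/\alpha_i^2}$ for an absolute constant $C_2$. Therefore
$$\int_{A_\pm}g_{\rho s-\kappa_i}(y-\alpha_i\mu)\,\pi(\mu)\,d\mu\le C_2\,(g_{\rho s-\kappa_i}*g_{\kappa_i})(y)=C_2\,g_{\rho s}(y).$$
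Thus (3) holds with $w=1/(2C_2L)$. Lemma 1 now gives an undetectable rule with
$$\nu-\mathbb E\tau=wj\big(\pi(A_+)-\pi(A_-)\big)\ge\frac{j\delta^2}{4C_2}\ge c\nu\eta^3 .$$
The bound on $\Gamma(R)$ follows from (1). ∎

## Appendix D: Proof of Theorem 2(b) and 2(c)

We treat the two mechanisms together. Write $p(v)=1/v-e(v)$, and define $\lambda$ as follows:

- For $R^{\rm quart}$, we have $e(v)=\eta(v-1)^2+(1+1/v)(v-1)^4$, and we set $\lambda=\eta$.
- For $R^{\rm quad}$, we have $e(v)=(v-1)^2/v$, and we set $\lambda=1$.

**Step 1: the utility.** For $\xi\sim\mathcal N(0,I)$ and $v_0\ge0$,
$$\mathbb E\,q^\sharp(y+\sqrt{v_0}\,\xi)=\big(q(\cdot+v_0)\big)^\sharp(y),\tag{17}$$
because both sides are polynomials in $\|y\|^2$ with the same integral against every $g_v$. Averaging (6) over the other agents therefore gives
$$u_k(\tau)=\nu\,\mathbb E\,p^\sharp(\sqrt\nu\,S_\tau/\tau)-\mathbb E\tau .$$
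For a fixed size $r$, this equals $-\nu\,e(\nu/r)\le0$, with equality at $r=\nu$. This proves budget balance and the claim about fixed sizes.

Realize $\sum_{i\le r}Y_i=\sqrt\nu\,B(r/\nu)$ for a standard Brownian motion $B$ in $\mathbb R^d$. By (9),
$$u_k(\tau)=\nu\,\mathbb E\big[F(\tau/\nu)-\tau/\nu\big],\qquad F(x)=\mathbb E_\xi\,p^\sharp\!\left(\frac{\sqrt\rho\,B(x)}x+\sqrt{\frac{1-\rho}x}\,\xi\right).\tag{18}$$

**Step 2: a martingale expansion.** Let $M_l(x)=\big((\cdot-x)^l\big)^\sharp(B(x))$. By (17), each $M_l$ is a martingale, and $M_l(0)=0$ for $l\ge1$.

The quantity $F(x)$ is a polynomial in $\|B(x)\|^2$. If $B(x)$ is replaced by a $\mathcal N(0,vI)$ vector, its mean becomes $p\big(1/x+\rho(v-x)/x^2\big)$. Taylor expansion and the uniqueness of $\sharp$ give
$$F(x)=\sum_{l=0}^4\rho^l\phi_l(x)M_l(x),\qquad\phi_l(x)=\frac{p^{(l)}(1/x)}{l!\,x^{2l}}.\tag{19}$$

We need the moments
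$$\mathbb E M_l(x)^2=\frac{2^l\,l!\,x^{2l}}{d_l},\qquad\mathbb E M_1(x)^4\le\frac{60x^4}{d^2}.\tag{20}$$
By scaling, it suffices to take $x=1$. Let $J_l=((\cdot-1)^l)^\sharp$, so that $\int J_lg_v=(v-1)^l$. At $v=1$, the function $(\partial_v^ig_v)/g_v$ is a polynomial of degree $i$ in $\|y\|^2$ with leading coefficient $2^{-i}$.

Differentiating $i<l$ times shows that $J_l$ is orthogonal under $g_1$ to all polynomials of lower degree in $\|y\|^2$. Differentiating $l$ times then gives $\int J_l\|y\|^{2l}g_1=2^ll!$. Since $J_l$ has leading coefficient $1/d_l$, the first formula follows. The second holds because $M_1(1)=\|B(1)\|^2/d-1$ and the fourth central moment of $\chi^2_d$ is $12d(d+4)$.

**Step 3: very small and very large sizes.** As a polynomial in $\|y\|^2/d$, the function $p^\sharp$ has coefficients bounded by absolute constants. In the quartic case, its leading coefficient is $-d^4/d_4\le-1/105$. In both cases there is thus an absolute integer $C_0\ge2$ with $p^\sharp(y)\le C_0-\|y\|^2/d$. It follows that
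$$F(x)\le C_0-\frac{1-\rho}x-\frac{\rho\|B(x)\|^2}{dx^2}.\tag{21}$$
Set $x_1=C_0+1$ and $x_0=1/(4x_1)$. If $\rho\le1/2$, let $\Omega$ be the empty event. Otherwise, let $\Omega$ be the event that $\|B(x)/x\|^2<d/(2x_0)$ for some $0<x\le x_0$. By (21),
$$F(x)-x\le-1+x_1\mathbf 1_\Omega\qquad\text{for }x\notin[x_0,x_1].\tag{22}$$

We claim that $\mathbb P(\Omega)\le C\eta^4$. We may assume $\rho>1/2$, so it suffices to prove $\mathbb P(\Omega)\le C/d^2$ for $d\ge3$. The process $z\mapsto zB(1/z)$ is a Brownian motion. By the fourth moment bound, its squared norm at time $1/x_0$ exceeds $3d/(4x_0)$ except with probability $C/d^2$. From such a point, the classical hitting formula for a ball bounds the probability of ever reaching squared norm $d/(2x_0)$ by $(2/3)^{(d-2)/2}\le C/d^2$. This proves the claim.

**Step 4: a pathwise bound.** Define
$$Z(x)=\sum_{l=1}^4\rho^l\phi_l(1)M_l(\min\{x,x_1\}),\qquad H_l=\rho^l\sup_{x\le x_1}|M_l(x)| .$$
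The sequence $Z(r/\nu)$ is an $\mathcal F_r$-martingale and $\tau$ is bounded, so $\mathbb EZ(\tau/\nu)=0$. Doob's inequality and (20) give
$$\mathbb EH_l^2\le C\eta^{2l},\qquad\mathbb EH_1^4\le C\eta^4 .$$

Let $x\in[x_0,x_1]$ and $z=|x-1|$. We have $\phi_0(x)-x=-e(1/x)$ and $\phi_1(x)-\phi_1(1)=-e'(1/x)/x^2$. Hence
$$\phi_0(x)-x\le-c(\lambda z^2+z^4),\qquad|\phi_1(x)-\phi_1(1)|\le C(\lambda z+z^3).$$
Also $|\phi_l(x)-\phi_l(1)|\le Cz$ for $l\ge2$. By (19) and Young's inequality,
$$\begin{aligned}F(x)-x-Z(x)&\le-c(\lambda z^2+z^4)+C(\lambda z+z^3)H_1+Cz\sum_{l=2}^4H_l\\&\le C\Big(\lambda H_1^2+H_1^4+\frac1\lambda\sum_{l=2}^4H_l^2\Big).\end{aligned}$$
For $x\notin[x_0,x_1]$, (22) and Young's inequality give
$$F(x)-x-Z(x)\le x_1\mathbf 1_\Omega+\sum_{l=1}^4\Big(CH_l-\frac14\Big)\le x_1\mathbf 1_\Omega+C\Big(H_1^4+\sum_{l=2}^4H_l^2\Big).$$
Neither bound depends on $x$. Taking expectations at $x=\tau/\nu$ in (18), we obtain for every rule
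$$u_k(\tau)\le C\nu\left(\lambda\eta^2+\frac{\eta^4}\lambda\right).$$
The choices $\lambda=\eta$ and $\lambda=1$ give the upper bounds in (b) and (c).

**Step 5: the lower bound in (c).** For $p(v)=2-v$,
$$F(x)-x=-\frac{(x-1)^2}x-\frac{\rho M_1(x)}{x^2}.$$
Let $j=\lfloor\nu\eta/16\rfloor$ and $z=j/\nu\in[\eta/32,\eta/16]$. Consider the rule that draws $\nu$ points, and then draws $j$ more if $M_1(1)>0$. Since $M_1(1)$ is centered, Hölder's inequality and (20) give
$$\mathbb E\max\{M_1(1),0\}\ge\frac{(\mathbb EM_1(1)^2)^{3/2}}{2(\mathbb EM_1(1)^4)^{1/2}}\ge\frac1{6\sqrt d}.$$
Using the martingale property and $1-(1+z)^{-2}\ge3z/4$, the gain of this rule is at least
$$\nu\left(-z^2+\frac{3z}4\cdot\frac\rho{6\sqrt d}\right)=\nu z\left(\frac\eta8-z\right)\ge\frac{\nu\eta^2}{512}.\qquad∎$$

## Appendix E: Proof of Theorem 3

Put $T_0=\max\{\nu^{1/3},(1-\rho)\nu\}$, so that $D/2\le\sqrt{\nu T_0}\le D$.

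**Upper bound.** Let $T=\lceil4T_0\rceil$. If $\rho<1/2$ or $T\ge\nu$, the rule $\tau=\nu$ suffices. Otherwise, for $T\le s<\nu$, define
$$\kappa_s=\frac{s\nu}{s+\nu},\qquad w_s=\sqrt{\frac Ts}-\sqrt{\frac T{s+1}}=\int_s^{s+1}\frac{\sqrt T}{2x^{3/2}}\,dx .$$
Since $\rho s\ge2(1-\rho)\nu$,
$$1-\frac{\kappa_s}{\rho s}=\frac{\rho s-(1-\rho)\nu}{\rho(s+\nu)}\ge\frac s{4\nu}.$$
In particular, $\kappa_s<\rho s$. For $T\le r<\nu$, we bound the terms $s<r$ by an integral and treat $s=r$ separately:
$$\sum_{s=T}^r\frac{w_s}{\sqrt{1-\kappa_s/(\rho r)}}\le\int_T^r\frac{\sqrt T\,dx}{2x^{3/2}\sqrt{1-x/r}}+\frac{\sqrt{T\nu}}{r^2}=\sqrt{1-\frac Tr}+\frac{\sqrt{T\nu}}{r^2}\le1.$$
The last step uses $\sqrt{1-T/r}\le1-T/(2r)$ and $r\sqrt T\ge T^{3/2}\ge2\sqrt\nu$. By (8),
$$\sum_{s=T}^rw_s\,g_{\rho r-\kappa_s}\le g_{\rho r}.\tag{23}$$

We define the rule inductively, using only the covariates and private randomness, so that $W_s$ has sub-density $w_sg_{\rho s-\kappa_s}$ on $\{\tau=s\}$. The rule never stops before $T$. If the property holds for $T\le s<r$, then on $\{\tau\ge r\}$ the variable $W_r$ has sub-density
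$$g_{\rho r}-\sum_{s=T}^{r-1}w_s\,g_{\rho r-\kappa_s}.$$
By (23), this dominates $w_rg_{\rho r-\kappa_r}$. Stop at $r$ with probability equal to the ratio of the smaller function to the larger, evaluated at $W_r$. Stop at $\nu$ if the rule has not stopped earlier.

Given $\tau=s<\nu$, the variables $S_s/s$ and $S_\nu/\nu$ have laws $Q_s(0,\kappa_s)$ and $Q_\nu(0,\kappa_s)$. These coincide because $f_s(\kappa_s)=\kappa_s$, so the rule is undetectable. Finally, $\mathbb P(\tau\ge r)\le\sqrt{T/r}$ for all $r\le\nu$, and hence $\mathbb E\tau\le2\sqrt{T\nu}\le CD$.

**Lower bound.** Let $\tau$ be undetectable and put $V=\sqrt\nu\,S_\tau/\tau\sim\mathcal N(0,1)$. Now let $T=\lceil T_0/100\rceil$. We claim that $\mathbb P(\tau<T,\ |V|\le1)\le0.1$.

- If $T_0=\nu^{1/3}$, a union bound gives at most $\sum_{r<T}\sqrt{r/\nu}\le0.001$.
- If $T_0=(1-\rho)\nu$, then (9) gives $\mathbb P(\sqrt\nu\,|S_r|/r\le1\mid\mathcal F_r)\le\sqrt{r/T_0}\le0.1$ for $r<T$. Summing over the events $\{\tau=r\}$ proves the claim.

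Since $\mathbb P(|V|\le1)>0.68$, we get $\mathbb P(\tau\ge T)\ge1/2$. Also $\mathbb P(|S_T|\le\sqrt T/4)\le0.2$. In the filtration of all the data and private randomness, $|S_r|$ is a submartingale and $\tau$ is a bounded stopping time. Thus
$$\mathbb E|S_\tau|\ge\mathbb E\big[|S_T|\,\mathbf 1_{\tau\ge T}\big]\ge0.3\cdot\frac{\sqrt T}4 .$$

For the opposite estimate, let $z=\sqrt{2\log\nu}$, so that $\mathbb P(|V|>z)\le1/\nu$. Wald's identity $\mathbb ES_\tau^2=\mathbb E\tau$, the Cauchy–Schwarz inequality and $\mathbb E\tau\ge1$ give
$$\mathbb E|S_\tau|\le\frac{z\,\mathbb E\tau}{\sqrt\nu}+\sqrt{\frac{\mathbb E\tau}\nu}\le\frac{(z+1)\,\mathbb E\tau}{\sqrt\nu}.$$
Combining the two estimates yields $\mathbb E\tau\ge c\sqrt{\nu T_0/\log\nu}\ge cD/\sqrt{\log\nu}$. ∎
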